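# Quadratic Memory is Necessary for Polynomial Query Complexity in Convex Optimization with Boolean Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Zhang and Jaillet proved that deterministic first-order algorithms with $d^{2-\delta}$ bits of memory need $\tilde\Omega(d^{1+\delta/3})$ queries to minimize a convex function in dimension $d$. They remarked that the bound also applies to locating the minimizer. We show that for this second task the price of subquadratic memory is exponential, even when the minimizer is known to be a vertex of the hypercube. Any randomized algorithm with $M\ge d$ bits needs $2^{\tilde\Omega(d^2/M)}$ queries to come within constant distance of the minimizer, or to reach accuracy $2^{-d}$. The same bound holds for a feasibility problem given by at most $2d$ equations with $0/1$ coefficients, where the oracle returns the first violated equation. Both ends of the trade-off are nearly tight: $d$ bits suffice with $2^d$ queries, and $\tilde O(d^2)$ bits suffice with $O(d\log d)$ queries. For equations over $\mathbb F_2$, the exponent $d^2/M$ is optimal throughout, up to logarithmic factors.

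## 1 Introduction

A first-order oracle for a convex function $f:\mathbb R^d\to\mathbb R$ returns the value and a subgradient at a queried point. For $1$-Lipschitz functions on the unit ball, the center-of-mass method reaches accuracy $\epsilon$ with $O(d\log 1/\epsilon)$ queries, which is optimal for small $\epsilon$ [12]. Its memory is quadratic in $d$, and Woodworth and Srebro [15] asked what can be achieved with less.

Building on Marsden, Sharan, Sidford and Valiant [10], Blanchard, Zhang and Jaillet [1] showed that deterministic algorithms with $d^{2-\delta}$ bits need $\tilde\Omega(d^{1+\delta/3})$ queries for convex optimization, and $\tilde\Omega(d^{1+\delta})$ queries for feasibility. For convex optimization, later work has raised the exponent to at most $1.6$ [5, 11].

A remark in [1] observes that these bounds also hold for finding a point *near the minimizer*. That task calls for an assumption on $f$, since a convex function can be arbitrarily flat. The classical assumption, from combinatorial optimization, is that the minimizer is integral. Cutting-plane methods then find it exactly, with a number of queries that does not depend on any accuracy parameter [6, 8]. If the minimizer is Boolean, the answer takes only $d$ bits, so its size places almost no demand on memory.

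**Question.** Can an algorithm with $d^{2-\delta}$ bits find the Boolean minimizer of a convex function with polynomially many queries?

We show that it cannot. Let $\mathcal H_d=d^{-1/2}\{\pm1\}^d$. Let $\mathcal F_d$ be the class of $1$-Lipschitz convex functions on $\mathbb R^d$ whose minimizer is unique and lies in $\mathcal H_d$. Logarithms are in base $2$, the letters $c,C$ denote positive universal constants, and $d$ is sufficiently large throughout.

**Theorem 1.** *Let $M\ge d$, $0<\epsilon\le d^{-24}$ and $\ell=\min\{d,\log 1/\epsilon\}$. An $M$-bit randomized first-order algorithm that minimizes every $f\in\mathcal F_d$ to accuracy $\epsilon$ with probability at least $1/2$ makes at least*
$$2^{\,c\,d\ell/(M\log^2 d)}$$
*queries. The bound with $\ell=d$ also holds for finding a point within distance $1/2$ of the minimizer.*

For $\ell=d$, memory $d^{2-\delta}$ therefore forces $2^{\tilde\Omega(d^\delta)}$ queries, and polynomial query complexity requires $\Omega(d^2/\log^3d)$ bits. The hard functions are maxima of $O(d)$ affine functions, sampled before the algorithm starts.

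Our result for feasibility involves no accuracy parameter. A *Boolean system* is an ordered list of at most $2d$ equations $a^\top x=b$, with $a\in\{0,1\}^d$, whose unique real solution lies in $\{0,1\}^d$. Its oracle returns the first equation violated by the query.

**Theorem 2.** *Let $M\ge d$. An $M$-bit randomized algorithm that solves every Boolean system with probability at least $1/2$ makes at least $2^{\,c\,d^2/(M\log^3d)}$ queries.*

The next two results limit further improvement.

**Theorem 3.** *The minimizer of any $f\in\mathcal F_d$, and the solution of any Boolean system, can be found exactly and deterministically*

1. *with $d$ bits and $2^d$ queries, or*
2. *with $O(d^2\log^2d)$ bits and $O(d\log d)$ queries.*

**Theorem 4.** *For Boolean systems with equations and queries over $\mathbb F_2$, let $Q(M)$ be the optimal query complexity with $M$ bits. For $Cd\log d\le M\le d^2$, and for both deterministic and randomized algorithms,*
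$$\frac{c\,d^2}{M\log d}\le\log Q(M)\le \frac{C\,d^2\log d}{M}.$$

| Memory (bits) | Queries necessary | Queries sufficient |
|---|---|---|
| $d$ | $2^{\Omega(d/\log^2d)}$ | $2^d$ |
| $d^{2-\delta}$ | $2^{\Omega(d^\delta/\log^2d)}$ | $2^d$ |
| $Cd^2\log^2d$ | $\Omega(d/\log d)$ | $O(d\log d)$ |

*Table 1: Locating the minimizer of a function in $\mathcal F_d$.*

Up to logarithmic factors, the threshold for polynomial query complexity is thus $d^2$ bits, and exhaustive search has the optimal exponent at linear memory.

These results have two limitations. First, Theorem 1 is informative only when $M\ll d\log1/\epsilon$. In that range the problem is solvable because of the Boolean promise, and the theorem does not improve the exponents known for general functions at accuracy $1/\mathrm{poly}(d)$. Second, over the reals we have no matching algorithm for intermediate $M$.

### 1.1 Literature review

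Memory–query trade-offs for convex optimization were first proved in [10]. They were extended to nearly quadratic memory in [1] for deterministic algorithms, and by Chen and Peng [5] for randomized ones. The strongest bounds we know are those of Menart, Nikolov and Shamir [11]: $\tilde\Omega(d^2/\sqrt M)$ queries for randomized algorithms and $\tilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$ for deterministic ones.

For feasibility, Blanchard [3] proved lower bounds polynomial in $1/\epsilon$. Yu and Blanchard [16] showed that, for $\epsilon\le e^{-d}$, memory $d^{1+\delta}\log1/\epsilon$ forces $(d\log1/\epsilon)^{\tilde\Omega(d^{(1-\delta)/8})}$ queries. These results need no integrality promise and are not implied by ours. However, their oracles change over time, so they give no bound for a fixed separation oracle or for a convex function. Our oracles are fixed functions of the query. This is the consistency condition respected in [1] and required by the recursive cutting-plane algorithms of [2].

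Minimization with integral minimizers goes back to Grötschel, Lovász and Schrijver [6]. Jiang [8] showed that $O(d\log d)$ queries suffice in the Boolean case. Theorem 3(2) uses his approach of lattice-normalized volume and dimension reduction; our addition is the memory bound. The algorithm in Theorem 4 transfers the recursion of [2] to $\mathbb F_2$.

Raz [14] proved that learning parities from fresh random equations requires quadratic memory or exponentially many samples. In Theorem 4 there are only $O(d)$ equations, and the algorithm can revisit them.

**Comparison with [1].** We keep the plan of [1, 10]: hide a random matrix in a barrier term, reduce to a game, and show that vectors near the kernel are costly to produce. We also use many layers at geometric scales, an idea from [3]. The union bound over memory states is standard in time–space trade-offs [4], and nested time intervals are familiar from pebbling [9].

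The main new step is to charge memory for the *order* in which the layers will next be seen. This accounts for all layers at a single moment, and gives the exponent $d^2/M$. We also replace robust linear independence by a counting argument for seminorms.

### 1.2 Outline of paper

Section 2 defines the model and sketches the proof. Section 3 proves Theorem 1, and Section 4 proves the lower bounds for systems of equations. Section 5 gives the algorithms. The appendix contains the anti-concentration bound.

## 2 Formal setup and overview of techniques

**Definition 5 ($M$-bit randomized algorithm).** The algorithm has a state in $\{0,1\}^M$, initially $0^M$, and free access to a random seed independent of the instance. At step $t$, its query is a function of $t$, the seed and the state. Its next state is a function of these and the response. Its output is its last query.

Computation within a step is unrestricted, and queries may be anywhere in $\mathbb R^d$. For lower bounds, we extend the query and update maps arbitrarily so that the algorithm makes exactly $T$ queries whatever responses it receives. Our hard distributions do not depend on the algorithm, so we may fix the seed.

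### 2.1 Overview of proof techniques and innovations

**A chain of barriers.** The hard function has $n$ independent blocks of equations with geometrically decreasing weights. The oracle returns block $j$ only if the query satisfies every earlier block much more accurately than it satisfies block $j$.

**Inversions cost memory.** Fix a time $t$. Call $i<j$ an inversion if, starting from $t$, block $j$ is returned before block $i$. The algorithm has then nearly satisfied block $i$ without looking at it. We show that the costs of different inversions add up, so $M$ bits can support only about $M$ of them.

**Short runs contain many inversions.** A successful algorithm must see about half the blocks or more. A combinatorial lemma shows that any such run of length $T$ has about $n^2/\log T$ inversions at some time. For $n=\tilde\Theta(d)$ this gives $\log T=\tilde\Omega(d^2/M)$.

## 3 Memory-constrained convex optimization

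### 3.1 Definition of the difficult class of functions

With $\ell$ as in Theorem 1, set
$$\Lambda=d^3,\qquad n=\Big\lfloor\frac{\ell}{12\log d}\Big\rfloor,\qquad s=\Big\lfloor\frac d{12n\log d}\Big\rfloor .$$
Then $n\ge2$, $s\ge1$, and
$$n\ge\frac{\ell}{24\log d},\qquad \frac d{24\log d}\le ns\le\frac d{12\log d}.\tag{1}$$

Sample $x^\star\in\mathcal H_d$ and $A_1,\dots,A_n\in\Omega:=\{0,\dots,d-1\}^{s\times d}$ uniformly and independently. Define
$$G(x)=\max_{j\le n}\Lambda^{-j}\|A_j(x-x^\star)\|_\infty,\qquad F(x)=\max\big\{G(x),\ \Lambda^{-(n+1)}\|x-x^\star\|_\infty\big\}.$$

The oracle for $G$ selects the smallest maximizing $j$ and the first maximizing row $a$ of $A_j$. It returns $G(x)$ and $\Lambda^{-j}\operatorname{sign}(a^\top(x-x^\star))\,a$.

Call $x$ *deep* if $F(x)>G(x)$. The oracle for $F$ agrees with the oracle for $G$ at points that are not deep. At deep points it uses any fixed choice of subgradient.

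### 3.2 Properties of the construction

**Lemma 6.** *We have $F\in\mathcal F_d$, with minimizer $x^\star$ and minimum $0$. If $F(x)\le\epsilon$, then $\|x-x^\star\|_2\le1/2$.*

**Proof.** Every row has norm at most $d^{3/2}\le\Lambda$, so the convex function $F$ is $1$-Lipschitz. It is nonnegative and vanishes only at $x^\star$. Since $\epsilon\le d^{-12n}$, the condition $F(x)\le\epsilon$ gives $\|x-x^\star\|_2\le\sqrt d\,\Lambda^{n+1}d^{-12n}\le1/2$. ∎

The *truncated run* of an algorithm is its run against the oracle for $G$.

**Proposition 7.** *Consider a deterministic algorithm making $T$ queries. The probability that its run on $F$ has a query within distance $1/2$ of $x^\star$ is at most*
$$\mathbb P(\text{the truncated run has a deep query})+T\,2^{-d/4}.$$

**Proof.** If the truncated run has no deep query, the two runs coincide. It suffices to bound the probability that the truncated run comes within distance $1/2$ of $x^\star$.

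Fix $A_1,\dots,A_n$. The oracle for $G$ depends on $x^\star$ only through $(A_jx^\star)_{j\le n}$. Each entry of $\sqrt d\,A_jx^\star$ is an integer of absolute value less than $d^2$. By (1), there are at most $d^{3ns}\le2^{d/4}$ possible oracles. All queries of the truncated run therefore lie in a set of at most $T2^{d/4}$ points that does not depend on $x^\star$.

For a fixed $x$, the event $\|x-x^\star\|_2\le1/2$ requires $x\neq0$ and $\langle x/\|x\|_2,x^\star\rangle\ge\sqrt3/2$. By Hoeffding's inequality, its probability is at most $e^{-3d/8}\le2^{-d/2}$. A union bound finishes the proof. ∎

### 3.3 Reduction to a Ranking Game

The following game allows a general form of the row queries used in [1, 10, 11].

> **Ranking Game**, with parameters $(\Omega,n,T,M,\beta)$.
>
> The oracle samples $A_1,\dots,A_n$ independently and uniformly from the finite set $\Omega$. The player is deterministic and has an $M$-bit state, initially $0^M$. For $t=1,\dots,T$:
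>
> 1. From $t$ and its state, the player chooses a strict ranking of $[n]\times\Omega$.
> 2. The oracle returns the highest-ranked pair among $(1,A_1),\dots,(n,A_n)$. Denote it by $(w_t,A_{w_t})$.
> 3. From $t$, its state and this pair, the player computes its next state.

To state the winning condition, let $R_i(t)$ be the set of rounds $t'\in[t,T]$ such that $i\notin\{w_t,\dots,w_{t'}\}$. These are the rounds from $t$ until just before $i$ is next returned. Define
$$k_i(t)=\big|\{w_{t'}:t'\in R_i(t),\ w_{t'}>i\}\big|,\qquad \operatorname{inv}(t)=\sum_i k_i(t).$$
Let $C_i(t)$ be the set of $B\in\Omega$ such that $(i,B)$ ranks below the returned pair in every round of $R_i(t)$. It contains $A_i$. Put
$$p_i(t)=\frac{|C_i(t)|}{|\Omega|},\qquad Z(t)=\sum_i\log\frac1{p_i(t)}.$$
The player *wins* if both of the following hold.

- **(W1)** $p_i(t)\le2^{-\beta k_i(t)}$ for all $i$ and $t$.
- **(W2)** $p_i(1)\le2^{-\beta}$ for every index $i$ that is never returned.

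**Proposition 8.** *Fix $x^\star$ and a deterministic $M$-bit algorithm. For $\beta=\frac s4\log d$, there is a player that wins whenever the truncated run has a deep query.*

**Proof.** The player keeps the state of the algorithm. For a query $x$, it ranks the pairs $(i,B)$ by decreasing value of $\Lambda^{-i}\|B(x-x^\star)\|_\infty$. Ties favor smaller $i$, and then follow a fixed order on $\Omega$. The returned pair determines the response of the oracle for $G$, so the game reproduces the truncated run.

*Condition (W1).* Suppose $k=k_i(t)\ge1$. Let $j_1<\dots<j_k$ be the indices larger than $i$ returned during $R_i(t)$. Let $x_l$ be a query in $R_i(t)$ that returns $j_l$. The tie-breaking rule gives $G(x_l)>0$, so we can define a seminorm
$$\nu(a)=\Lambda^{-i}\max_{l\le k}\frac{|a^\top(x_l-x^\star)|}{G(x_l)}.$$
Every row $a$ of every $B\in C_i(t)$ satisfies $\nu(a)\le1$.

Let $\alpha_m$ be the row of $A_{j_m}$ selected at $x_m$. Then $|\alpha_m^\top(x_l-x^\star)|\le\Lambda^{j_m}G(x_l)$ for every $l$, with equality for $l=m$. Hence $\nu(\alpha_m)=\Lambda^{j_m-i}$. By Lemma 12 in the appendix, at most a fraction $d^{-k/4}$ of $\{0,\dots,d-1\}^d$ satisfies $\nu\le1$. Thus $p_i(t)\le d^{-sk/4}=2^{-\beta k}$.

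*Condition (W2).* Let $x$ be a deep query and let $u=x-x^\star$, which is nonzero. If $i$ is never returned, every row $a$ of every $B\in C_i(1)$ satisfies
$$|a^\top u|\le\Lambda^iG(x)<\|u\|_\infty/2.$$
Choose a coordinate where $|u|$ is largest. Once the other entries of $a$ are fixed, at most one integer value of this entry satisfies the inequality. Hence $p_i(1)\le d^{-s}\le 2^{-\beta}$. ∎

### 3.4 Query lower bound for the Ranking Game

We first show that $Z(t)$ is unlikely to be much larger than the memory.

**Lemma 9.** *For every player and every $z\ge0$,*
$$\mathbb P(Z(1)\ge z)\le2^{n-z/2},\qquad\mathbb P\big(\max_tZ(t)\ge z\big)\le T\,2^{M+n-z/2}.$$

**Proof.** We simulate the oracle by guesses of the form "is $A_i=B$?". In each round, go down the ranking and stop at the first pair $(i,B)$ with $A_i=B$. Make a guess only when its answer is not already known from an earlier identical guess or from a correct guess about $A_i$. After round $T$, continue guessing in a fixed order, without repetition, until every $A_i$ has been guessed correctly.

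Let $X_i\in\{0,\dots,|\Omega|-1\}$ be the number of wrong guesses about $A_i$. A guess about $A_i$ is correct exactly when it is the $(X_i+1)$-st such guess. The whole process can therefore be replayed from $X=(X_1,\dots,X_n)$, so $X$ determines $(A_1,\dots,A_n)$. The map from $(A_1,\dots,A_n)$ to $X$ is thus an injection between sets of equal size. It follows that the $X_i$ are independent and uniform.

If $B\notin C_i(1)$, then $(i,B)$ outranked the returned pair in some round before $A_i$ was found. So $B$ was a wrong guess for $A_i$. Hence $|C_i(1)|\ge|\Omega|-X_i$, and
$$\mathbb E\,2^{Z(1)/2}\le\Bigg(\frac1{|\Omega|}\sum_{m=1}^{|\Omega|}\sqrt{\frac{|\Omega|}m}\Bigg)^{n}\le2^n.$$
Markov's inequality gives the first bound.

For fixed $t$ and $\sigma\in\{0,1\}^M$, starting the player at round $t$ in state $\sigma$ defines a strategy that does not depend on the $A_i$. The first bound applies to it. The actual run from round $t$ is the run of one of these $2^M$ strategies. A union bound over $t$ and $\sigma$ gives the second bound. ∎

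The next lemma concerns only the sequence of returned indices.

**Lemma 10.** *Let $L\ge1$ be an integer and $\lambda=\lceil\log(12L)\rceil$. If a word $w_1\cdots w_T$ with $T\le2^L$ has $N\ge2$ distinct letters, then*
$$\max_t\operatorname{inv}(t)\ge\frac{N^2}{192\lambda L}.$$

**Proof.** We count only inversions between letters that occur, and relabel these letters $1,\dots,N$ in increasing order. At a position holding $N$ there are $N-1$ inversions. This proves the lemma when $N<12\lambda L$.

Otherwise, set $\gamma=\lfloor N/(12\lambda L)\rfloor\ge1$ and $h=2\lambda\gamma$. Then
$$\gamma\ge\frac N{24\lambda L},\qquad 3hL\le\frac N2,\qquad2^\lambda h\ge N.\tag{2}$$
The *height* $H(I)$ of an interval of positions $I$ is its $h$-th largest distinct letter, or $0$ if it has fewer than $h$ distinct letters. Height is monotone under inclusion, and the whole word has height $N-h+1$. We construct nested intervals, starting from the whole word, until the height is $0$.

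*One step.* Suppose $H(I)>0$, and call the $h$ largest letters of $I$ *high*. Split $I$ into two intervals of length at most $\lceil|I|/2\rceil$. One of them contains at least $\lambda\gamma$ distinct high letters. For $u=1,\dots,\lambda$, let $I_u$ be its shortest prefix containing $u\gamma$ distinct high letters. Put $D_u=H(I)-H(I_u)$, so that
$$N\ge D_1\ge\dots\ge D_\lambda\ge0.$$

If $D_\lambda\le2h$, pass to $I_\lambda$ and call the step *small*.

If $D_\lambda>2h$, some $u<\lambda$ satisfies $D_u\le2D_{u+1}$, since otherwise $D_1>2^\lambda h\ge N$. Pass to this $I_u$ and call the step *large*.

*Inversions from a large step.* There are $D_{u+1}-1$ letters strictly between $H(I_{u+1})$ and $H(I)$. At most $h-1$ of them occur in $I_{u+1}$. So the number absent from $I_{u+1}$ is at least
$$D_{u+1}-h\ge D_{u+1}/2\ge D_u/4.$$
Exactly $\gamma$ high letters occur in $I_{u+1}$ but not in its prefix $I_u$. Starting from any $t\in I_u$, each of them appears before each absent letter. This gives at least $\gamma D_u/4$ inversions at every $t\in I_u$. The smaller letter of each such inversion lies strictly between the new height and the old height. Different steps therefore give different inversions.

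*Conclusion.* There are at most $L$ steps, because an interval of length one has height $0$. Choose $t$ in the last interval. Summing the decreases in height gives
$$N-h+1\le2hL+\frac{4\operatorname{inv}(t)}\gamma .$$
By (2), $\operatorname{inv}(t)\ge\gamma N/8\ge N^2/(192\lambda L)$. ∎

**Proposition 11.** *Suppose $2\le n\le d/2$, $\beta\ge8$ and $M\ge d$. Let $L$ be an integer with*
$$1\le L\le\min\Big\{\frac d8,\ \frac{\beta n^2}{10^4M\log d}\Big\}.$$
*If $T\le2^L$, every player wins with probability at most $2^{-\beta n/8}+2^{-d}$.*

**Proof.** Suppose the player wins and at least $n/2$ indices are never returned. Then (W2) gives $Z(1)\ge\beta n/2$. By Lemma 9, this has probability at most $2^{n-\beta n/4}\le2^{-\beta n/8}$.

Suppose instead that the player wins and more than $n/2$ indices are returned. Since $\lambda\le2\log d$, condition (W1) and Lemma 10 give
$$\max_tZ(t)\ge\beta\max_t\operatorname{inv}(t)\ge\frac{\beta n^2}{1536\,L\log d}\ge6M.$$
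By Lemma 9, this has probability at most $2^{L+M+n-3M}\le2^{-d}$. ∎

**Proof of Theorem 1.** By Lemma 6, it suffices to bound the probability of a query within distance $1/2$ of $x^\star$. The last assertion of the theorem is then the case $\epsilon=2^{-d}$.

Take $\beta=\frac s4\log d$, which is at least $8$ for large $d$. By (1),
$$\beta n\ge \frac d{96},\qquad\beta n^2\ge\frac{d\ell}{2304\log d}.$$
Let $\rho=10^{-8}d\ell/(M\log^2d)$. If $\rho\ge1$, Proposition 11 applies with $L=\lfloor\rho\rfloor$. By Propositions 7, 8 and 11, an algorithm with at most $2^L$ queries succeeds with probability at most
$$2^{-d/8}+2^{-d/768}+2^{-d}<1/2.$$
So more than $2^L\ge2^{\rho/2}$ queries are needed.

If $\rho<1$, the bound $2^{\rho/2}$ only asserts that two queries are needed. This holds because the first query is independent of $x^\star$. ∎

The first case in the proof of Proposition 11 does not use the memory bound. Hence more than $n/2$ queries are needed even with unlimited memory, which gives the last lower bound in Table 1.

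## 4 Memory-constrained feasibility problem

### 4.1 Defining the hard systems

Set $n=\lfloor d/(32\log(d+1))\rfloor$ and $\Omega=\{0,1\}^{8\times d}$. Sample $x^\star\in\{0,1\}^d$ and $A_1,\dots,A_n\in\Omega$ uniformly and independently. The system lists the equations $A_jx=A_jx^\star$ in order of $j$, followed by the $d$ coordinate equations of $x=x^\star$. It is a Boolean system.

The *truncated run* uses the oracle for the first $8n$ equations only. A query is *deep* if it satisfies these equations and differs from $x^\star$.

The true and truncated runs agree up to and including the first query that satisfies these $8n$ equations. Given the $A_j$, there are at most $(d+1)^{8n}\le2^{d/4}$ possible truncated oracles. So the truncated run queries $x^\star$ with probability at most $T2^{d/4}2^{-d}$. Therefore
$$\mathbb P(\text{success})\le\mathbb P(\text{the truncated run has a deep query})+T\,2^{-3d/4}.\tag{3}$$

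### 4.2 Reduction to the Ranking Game

**Proof of Theorem 2.** Fix $x^\star$. For a query $x$, put $u=x-x^\star$. Rank the pairs $(i,B)$ with $Bu\ne0$ above those with $Bu=0$. Within each group, favor smaller $i$, and then follow a fixed order on $\Omega$. The returned pair is the first violated block, or $(1,A_1)$ if no block is violated. The player can thus reproduce the truncated run. We show that it wins with $\beta=8$ whenever there is a deep query.

For (W1), let $j_1<\dots<j_k$ be the indices larger than $i$ returned during $R_i(t)$, with corresponding vectors $u_1,\dots,u_k$. Since $j_l>1$, we have $A_{j_l}u_l\neq0$, and $A_{j_m}u_l=0$ for $m<l$. This triangular pattern makes $u_1,\dots,u_k$ linearly independent.

Every $B\in C_i(t)$ satisfies $Bu_l=0$ for all $l$, so its rows lie in a subspace of codimension $k$. Such a subspace projects injectively onto some $d-k$ coordinates, and so contains at most $2^{d-k}$ Boolean points (an observation of Odlyzko [13]). Hence $p_i(t)\le2^{-8k}$.

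For (W2), a deep query has $u\ne0$, and every pair $(i,B)$ ranked below the returned pair has $Bu=0$. The same count gives $p_i(1)\le2^{-8}$ for every index never returned.

Finally, $n\ge d/(64\log d)$. Let $\rho=10^{-8}d^2/(M\log^3d)$. If $\rho\ge1$, then (3) and Proposition 11 show that $2^{\lfloor\rho\rfloor}$ queries succeed with probability at most $2^{-n}+2^{-d}+2^{-5d/8}<1/2$. The case $\rho<1$ is handled as before. ∎

**Proof of the lower bound in Theorem 4.** The argument above is valid over $\mathbb F_2$. Each right-hand side now takes only two values, so we may choose $n=\lfloor d/32\rfloor$ and $\rho=10^{-8}d^2/(M\log d)$. ∎

## 5 Memory-constrained algorithms

For Theorem 3, an affine change of variables lets us assume $x^\star\in\{0,1\}^d$. In both problems, a query $z$ yields a vector $g$ such that
$$g^\top(x^\star-z)<0\quad\text{unless }z=x^\star.\tag{4}$$
For a function, take the subgradient. For a violated equation $a^\top x=b$, take $\operatorname{sign}(a^\top z-b)\,a$.

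### 5.1 Exhaustive search

**Proof of Theorem 3(1).** Store one vertex $y$ and compare it with each other vertex $y'$ in turn, using the step number to enumerate them. Query the midpoint $z=(y+y')/2$, which is not a vertex. Keep $y$ if $g^\top(y-z)<0$, and otherwise keep $y'$. By (4), $x^\star$ wins every comparison in which it takes part. ∎

### 5.2 A center-of-mass method

We use Grünbaum's theorem [7]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume.

**Proof of Theorem 3(2).** We maintain a polytope $P\ni x^\star$ whose Boolean points $S=P\cap\{0,1\}^d$ affinely span $W=\operatorname{aff}(P)$. Let $k=\dim W$. Let $\mu$ be volume on $W$, normalized so that the lattice $W\cap\mathbb Z^d$ has covolume one; a point has volume one when $k=0$. Define
$$\Phi(P)=(2d)^k\mu(P).$$
Since $P$ contains a $k$-dimensional lattice simplex, $\mu(P)\ge1/k!$ and $\Phi(P)\ge1$. Initially $P=[0,1]^d$ and $\Phi=(2d)^d$. We stop when $k=0$.

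*Cutting.* Suppose $K\subseteq W$ is a half-space or slab containing $x^\star$, with $\mu(P\cap K)\le\frac23\mu(P)$. Let $W'=\operatorname{aff}(S\cap K)$. If $W'=W$, replace $P$ by $P\cap K$. Otherwise, replace it by $P\cap W'$. Both choices preserve the invariant.

Both also multiply $\Phi$ by at most $2/3$. For the second choice, let $m=k-\dim W'\ge1$. Starting from $P\cap W'$, build $m$ successive pyramids inside $P$ with apexes in $S$, each raising the dimension by one. Each apex has lattice height at least one, so each pyramid has at least $1/d$ times the normalized volume of its base. Hence $\Phi(P\cap W')\le2^{-m}\Phi(P)$.

*Choosing coordinates.* Choose $v_0,\dots,v_k\in S$ spanning a simplex of maximum volume. Write points of $W$ as $v_0+\sum_{i=1}^k\xi_i(v_i-v_0)$. Maximality gives $|\xi_i|\le1$ on $S$.

Suppose some $\xi_i$ ranges over an interval of length at least $3d$ on $P$. By taking pyramids over a section $\{\xi_i=\text{const}\}$, we see that the volume of $P$ in these coordinates is at least $3d/k$ times the volume of that section. The slab $\{|\xi_i|\le1\}$ therefore contains at most $2/3$ of the volume. Cut with this slab, without making a query, and choose coordinates again. This loop terminates because $\Phi\ge1$.

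At its end, $P$ contains the standard simplex and lies in $[-3d,3d]^k$. So $P$ contains the ball of radius $1/(2d)$ around $o=(\frac1{2k},\dots,\frac1{2k})$, and lies in the ball of radius $R=4d^2$ around $o$.

*Rounding.* Write the inequalities defining $P$ within $W$ as $a^\top(\xi-o)\le1$. The inner ball gives $\|a\|_2\le2d$. Put $\eta=1/(20d)$. Round each $a$ to a vector $\tilde a$ with $O(\log d)$ bits per coordinate and $\|a-\tilde a\|_2\le\eta/R$. Define $\tilde P\subseteq W$ by the inequalities $\tilde a^\top(\xi-o)\le1+\eta$.

The outer ball gives $\max_aa^\top v\ge\|v\|_2/R$ for all $v$. Rounding therefore changes this maximum by a factor in $[1-\eta,1+\eta]$, and
$$P\subseteq\tilde P\subseteq o+\frac{1+\eta}{1-\eta}(P-o).$$
Replacing $P$ by $\tilde P$ preserves the invariant and multiplies $\Phi$ by at most $e^{3\eta d}<6/5$.

*Querying.* Store $v_0,\dots,v_k$ and the rounded inequalities, and query the centroid $z$ of $P$. If $x\mapsto g^\top x$ is constant on $W$, then (4) gives $z=x^\star$. Otherwise, cut with $\{g^\top(x-z)\le0\}$, as Grünbaum's theorem permits. Then choose coordinates, round, and repeat.

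A rounding and the following cut together multiply $\Phi$ by at most $4/5$. There are thus $O(d\log d)$ cuts in all, and each adds at most two inequalities. Every stored inequality takes $O(d\log d)$ bits, and the vertices take $O(d^2)$ bits. The total is $O(d^2\log^2d)$. ∎

### 5.3 Recursive elimination over $\mathbb F_2$

**Proof of the upper bound in Theorem 4.** Split the variables into $r\le d$ groups of size at most $b=\lceil d/r\rceil$. Regard an equation as an affine function, and call it *valid* if it vanishes at $x^\star$. The algorithm stops as soon as it queries $x^\star$.

For $0\le p\le r$ and an assignment $y$ to the groups after $p$, we define a valid equation $E_p(y)$ that involves only those groups and takes the value $1$ at $y$. Let $E_0(y)$ be the oracle's response.

For $p\ge1$ and $m=1,2,\dots$, let $z_m$ be the lexicographically first assignment to group $p$ such that
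$$e_1(z_m,y)=\dots=e_{m-1}(z_m,y)=0,$$
and set $e_m=E_{p-1}(z_m,y)$. Each new equation excludes $z_m$, so no assignment remains after at most $b+1$ steps. Some subset of the functions $e_m(\cdot,y)$ then sums to the constant $1$. Choose the first such subset, and let $E_p(y)$ be the sum of the corresponding equations.

We never store a whole equation. A call at level $p$ returns only the coefficients of $E_p(y)$ on one requested group, and uses two passes.

1. It requests from level $p-1$ the coefficients of each $e_m$ on group $p$. Together with $e_m(z_m,y)=1$, these determine $e_m(\cdot,y)$. This pass yields all the $z_m$ and the subset.
2. It calls level $p-1$ again at the selected $z_m$, now for the requested group, and adds the results. The oracle is fixed, so the same equations recur.

Each level stores $O(b^2+\log d)$ bits and makes at most $2b+2$ calls to the level below. The assignment $y$ is already stored by the higher levels.

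Run the first pass at level $r$. If it finished, $E_r$ would be valid and identically $1$, which is impossible. So $x^\star$ is found, using $O(d^2/r+d\log d)$ bits and at most $(2d+2)^r$ queries. Taking $r=\lceil C'd^2/M\rceil$ for a suitable constant $C'$ proves the bound. ∎

## Appendix A. An anti-concentration bound for seminorms

The following lemma takes the place of the results on robustly independent vectors in [1, 10]. It requires no control on the angles between queries.

**Lemma 12.** *Let $d\ge55$, $\Lambda=d^3$ and $D=\{0,\dots,d-1\}$. Let $\nu$ be a seminorm on $\mathbb R^d$. Suppose $\alpha_1,\dots,\alpha_k\in D^d$ satisfy $\nu(\alpha_1)\ge\Lambda$ and $\nu(\alpha_{m+1})\ge\Lambda\nu(\alpha_m)$ for $m<k$. Then the set $S=\{a\in D^d:\nu(a)\le1\}$ satisfies $|S|/d^d\le d^{-k/4}$.*

**Proof.** Consider the map on $S^3\times D^k$ given by
$$(a,a',a'',\theta)\mapsto (a+da'+d^2a'')+\sum_{m=1}^k\theta_m\alpha_m.$$
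We claim that it is injective. Suppose two inputs have $\theta\ne\tilde\theta$, and let $m$ be the largest index where these differ. Then
$$\nu\Big(\sum_l(\theta_l-\tilde\theta_l)\alpha_l\Big)\ge\nu(\alpha_m)\Big(1-\frac{d-1}{\Lambda-1}\Big)\ge\frac{d^3}2.$$
The difference of their terms $a+da'+d^2a''$ has seminorm at most $2(1+d+d^2)<d^3/2$, so the images differ. If $\theta=\tilde\theta$, uniqueness of base-$d$ expansions recovers $a,a',a''$ from the image. This proves the claim.

Every coordinate of an image is a nonnegative integer less than $d^3+kd^2$. Therefore
$$|S|^3d^k\le(d^3+kd^2)^d\le d^{3d}e^k.$$
Since $e\le d^{1/4}$, we conclude that $|S|/d^d\le(e/d)^{k/3}\le d^{-k/4}$. ∎
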